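# The Sample Cost of Disjointness and Gating in Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $K$-class selective classification, a learner must err with probability at most $\varepsilon$. Its coverage must be within $\sigma$ of the best attained by $K$ disjoint decision sets from a class of VC dimension $d$. We study the worst-case sample complexity for $K\ge2$, $d\ge12$, small $\varepsilon,\sigma$, and constant confidence. It is $\Theta(Kd/(\varepsilon\sigma^2))$ for unrestricted randomised classifiers. It rises to $\Theta(Kd\log(K/\varepsilon)/(\varepsilon\sigma^2))$ for learners that return nearly disjoint sets from the class. Letting the sets overlap, as one-sided prediction does, saves only constants when $\sigma\ge\varepsilon$. When $\sigma\le\varepsilon$, it changes the cost to
$$\frac{Kd}{\varepsilon\sigma^2}+\frac{Kd\log K}{(\varepsilon\sigma)^{3/2}},$$
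up to constants and a factor $\log(1/\sigma)$ in the first term. The upper bounds are statistical, with no claim of computational efficiency.

## 1 Introduction

Selective classification (SC) lets a classifier reject some queries in order to reach a very small error rate [Cho70]. Gangrade, Kag and Saligrama [GKS21] cast it as a search for $K$ disjoint sets, one per label, that cover as much mass as possible at error $\varepsilon$. Without disjointness, the search splits into $K$ *one-sided prediction* (OSP) problems. They show that resolving the resulting overlaps costs at most $2\varepsilon$ in coverage.

Their finite sample analysis leaves a wide gap. For error $(1+\sigma)\varepsilon$ and coverage loss $\sigma$, their upper bound asks for $\widetilde O(\mathrm{poly}(K)\,d/(\varepsilon^2\sigma^2))$ samples. Their lower bound is at most of order $d/(\varepsilon+\sigma)$, and they ask for sharper inequalities.

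**Our Contributions.** We show that the answer depends on what the learner may return. The table gives the sample complexity divided by $Kd$, for the worst class of VC dimension $d\ge12$, with $\varepsilon,\sigma\le1/2000$ and constant confidence.

| Output | $\sigma\ge\varepsilon$ | $\sigma\le\varepsilon$ |
|---|---|---|
| Nearly disjoint sets from the class | $\frac{\log(K/\varepsilon)}{\varepsilon\sigma^2}$ | $\frac{\log(K/\varepsilon)}{\varepsilon\sigma^2}$ |
| Overlapping sets from the class | $\frac{\log(K/\varepsilon)}{\varepsilon\sigma^2}$ | $\frac{1}{\varepsilon\sigma^2}+\frac{\log K}{(\varepsilon\sigma)^{3/2}}$ |
| Any classifier | $\frac1{\varepsilon\sigma^2}$ | $\frac1{\varepsilon\sigma^2}$ |

All entries are tight up to universal constants, except that the first term of the two-term entry is tight up to a factor $\log(1/\sigma)$. Randomisation is allowed in every row, and our upper bounds meet the error constraint exactly.

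The middle row is the output format of OSP. Disjointness was dropped in [GKS21] to simplify optimisation. We find that for very large $K$, dropping it can also save a factor of order $\sqrt{\varepsilon/\sigma}$ in samples.

### 1.1 Related Work

**Abstention and constrained learning.** Decoupled learning with one-sided errors appears in the reliable learning model of [KKM12]. For binary Neyman–Pearson classification, [RT11] exhibit obstacles to exact feasibility, and [KK24] find the rates of proper learners up to logarithms. Abstention at a fixed cost is analysed in [BZ19, Jia26], and abstention under class-conditional constraints in [KDH26]. We know of no earlier sharp dependence on $K$ for error-constrained SC, or of a statistical separation between disjoint and overlapping sets.

**Proper and improper learning.** Impropriety can be necessary in multiclass problems [DS14]. In binary agnostic learning, proper learners lose a factor depending on the logarithm of the optimal error [HLZ24], and an optimal improper learner is now known [MQZ26]. Our $\log(1/\varepsilon)$ separation is an analogue of these results. The main novelty is in the dependence on $K$.

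**Unions.** A $K$-fold union can have VC dimension of order $Kd\log K$ [EA07, CMK19], and our hard class is a random set system in the spirit of [EA07]. A large VC dimension only rules out uniform convergence. The middle row of the table shows that it does not determine the cost of learning.

**Label lists.** Our unrestricted learner starts from the pipeline of [CEH+25]: build a finite cover (cf. [HKLM22]), use multiplicative weights to obtain short label lists, and learn within the lists. We add a chain of lists whose false positive mass shrinks geometrically. We also borrow specialist experts [FSSW97], the update of [CMS07], and the reverse and forward martingale argument of [ACSZ23].

## 2 Formulation and Results

**Notation.** Samples are i.i.d. from a law $\mathbb P$ on $\mathcal X\times[K]$, with $K\ge2$. Hats denote empirical quantities, and $C,c$ denote universal constants. Measurability issues are suppressed.

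We identify a tuple $(\mathcal S_1,\dots,\mathcal S_K)$ with the set $G=\bigcup_k\mathcal S_k\times\{k\}$, and write $G(x)=\{k:x\in\mathcal S_k\}$. Define
$$a(G)=\mathbb P(Y\in G(X)),\qquad b(G)=\sum_k\mathbb P(X\in\mathcal S_k,Y\ne k),\qquad u(G)=\mathbb P\big(G(X)\not\subseteq\{Y\}\big).$$
Thus $b$ sums the one-sided errors, and $u\le b$ is the probability of their union.

### 2.1 Formulation of SC

A *selective classifier* is a set $f\subseteq\mathcal X\times[K]$ with $|f(x)|\le1$ for all $x$. Its error is $b(f)$ and its coverage is $a(f)+b(f)$. It may be randomised, in which case these quantities are averaged over its randomness.

For a family $\mathscr G$ of tuples, the benchmark of [GKS21] is
$$\mathrm{opt}(\varepsilon)=\sup\{a(G)+b(G):\ G\in\mathscr G,\ |G(X)|\le1\text{ a.s.},\ b(G)\le\varepsilon\}.$$
We consider all laws for which this program is feasible. A learner *succeeds* if its output has error at most $\varepsilon$ and coverage at least $\mathrm{opt}(\varepsilon)-\sigma$. Throughout,
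$$0<\varepsilon,\sigma\le 1/2000,\qquad \nu:=\varepsilon\sigma .$$

Let $D\ge1$ be the VC dimension of $\mathscr G$ as a family of subsets of $\mathcal X\times[K]$. The main case is $\mathscr G=\mathscr S^K$, where $D=K\,\mathrm{vc}(\mathscr S)$. In this case we consider two restrictions on the output.

- A classifier is **gated** if it draws its acceptance region, independently of the query, from a finitely supported distribution over $\varnothing$, $\mathcal X$, and unions $\mathcal S_1\cup\dots\cup\mathcal S_K$ with $\mathcal S_k\in\mathscr S$. It may label accepted points in any way.
- A gated classifier is **nearly disjoint** if its mean *overlap* is at most $\nu$. The overlap of a tuple is $\sum_k\mathbb P(\mathcal S_k)-\mathbb P(\bigcup_k\mathcal S_k)$. The regions $\varnothing$ and $\mathcal X$ have overlap zero.

Let $m_{\rm any}\le m_{\rm gate}\le m_{\rm disj}$ be the sample sizes needed to succeed with probability $7/8$ using unrestricted, gated, and nearly disjoint outputs. Each is taken in the worst case over classes with $\mathrm{vc}(\mathscr S)\le d$.

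#### 2.1.1 Design choices

*Tolerances.* The upper bounds attain error at most $\varepsilon$. The lower bounds hold even if error $\varepsilon+\nu$ is allowed.

*Overlaps.* We count an accepted point once towards coverage, and count overlap with multiplicity. The finite sample definition in [GKS21] does the reverse, which lets $K$ copies of a small set register a large coverage. The conventions agree on disjoint tuples.

### 2.2 Finite Sample Limits of SC

Let $N$ be the largest number of distinct points $x_i$, with labels $y_i$, on which $\mathscr G$ realises every pattern $(G(x_i))_i\in\prod_i\{\varnothing,\{y_i\}\}$.

**Theorem 1.** *For every $\mathscr G$ with $D<\infty$ and every $\delta\le1/8$, an unrestricted learner succeeds with probability $1-\delta$ from*
$$O\left(\frac{D+\log(1/\delta)}{\varepsilon\sigma^2}\right)$$
*samples. If $N\ge2$, every learner needs $\Omega((N+\log(1/\delta))/(\varepsilon\sigma^2))$ samples. In particular, $m_{\rm any}=\Theta(Kd/(\varepsilon\sigma^2))$.*

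For the last claim, let $\mathscr S$ consist of all subsets of size at most $d$ of a $Kd$-point domain, so that $N=D=Kd$. The theorem is also tight for a single OSP problem over every class with $\mathrm{vc}(\mathscr S)\ge2$. There $\mathscr G=\{\mathcal S\times\{1\}:\mathcal S\in\mathscr S\}$ and $N=D=\mathrm{vc}(\mathscr S)$.

**Theorem 2.** *For $d\ge12$,*
$$m_{\rm disj}=\Theta\left(\frac{Kd\log(K/\varepsilon)}{\varepsilon\sigma^2}\right).$$

**Theorem 3.** *Let $d\ge12$. If $\sigma\ge\varepsilon$, then $m_{\rm gate}=\Theta(m_{\rm disj})$. If $\sigma\le\varepsilon$, then*
$$c\,Kd\left(\frac1{\varepsilon\sigma^2}+\frac{\log K}{(\varepsilon\sigma)^{3/2}}\right)\le m_{\rm gate}\le C\,Kd\left(\frac{\log(1/\sigma)}{\varepsilon\sigma^2}+\frac{\log K}{(\varepsilon\sigma)^{3/2}}\right).$$

The lower bounds of Theorem 3 apply to the OSP scheme under any method of fitting its sets, allocating its error budget, and breaking ties. When $\sigma\le\varepsilon$ and $\log K\ge\sqrt{\varepsilon/\sigma}\,\log(1/\sigma)$, the two theorems give $m_{\rm disj}/m_{\rm gate}=\Theta(\sqrt{\varepsilon/\sigma})$.

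The exponent $3/2$ has a short informal explanation. The factor $\log K$ arises when the classes can place their errors in many ways within a shared region. If these errors have mass $\omega$, selecting them from $n$ samples overfits by about $\sqrt{\omega Kd\log K/n}$. But sharing also allows the errors to be stacked on top of each other, which saves about $\omega^2$. The largest possible difference is of order $(Kd\log K/n)^{2/3}$, and it must be below $\nu$.

The lower bounds are proved in §A and the upper bounds in §B.

## 3 Method

Fix a feasible $G^*$ whose coverage is within $\sigma$ of optimal. Write $a^*=a(G^*)$ and $\Lambda=D+\log(1/\delta)$. By a final calibration (Lemma 8), it is enough to find a classifier $g$ with
$$a(g)\ge a^*-O(\sigma),\qquad b(g)\le(1+O(\sigma))\varepsilon. \tag{1}$$

**Menus.** For $\theta>0$, a *$\theta$-menu* is a possibly randomised set $M\subseteq\mathcal X\times[K]$ with
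$$|M(x)|\le2+1/\theta\ \text{ for all }x,\qquad b(M)\le9/\theta .$$
Inside a menu, errors can be estimated without paying for $\log K$. The next lemma finds a menu that discards only predictions with a poor ratio of hits to errors.

**Lemma 4.** *Let $\mathscr F$ be a finite family of selective classifiers and let $\eta\in(0,1]$. From $C(1+\theta)\eta^{-1}\log((|\mathscr F|+1)/\delta)$ samples, one can find, with probability $1-\delta$, a $\theta$-menu $M\subseteq\bigcup\mathscr F$ such that*
$$a(f\setminus M)\le16\theta\, b(f\setminus M)+\eta\qquad\text{for all }f\in\mathscr F .$$

We apply this repeatedly, using each menu to learn a smaller one. Let $\theta_j=2^{-j}/\varepsilon$, and let $J$ be the first index with $\theta_J\le\sigma$.

**Lemma 5.** *From $O(\Lambda/(\varepsilon\sigma^2))$ samples, one can find, with probability $1-\delta$, sets $M_0\subseteq\dots\subseteq M_J$ such that $M_j$ is a $\theta_j$-menu and, writing $a_j=a(G^*\cap M_j)$ and $b_j=b(G^*\cap M_j)$,*
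$$a_J\ge a^*-C\sigma,\qquad a_j\ge a^*-16\theta_j(\varepsilon-b_j)-C\sigma\quad\text{for all }j.$$

A linear program over the restrictions $G\cap M_j$ then gives Theorem 1.

**Exploiting overlap.** A gated learner cannot intersect its sets with a menu. Instead, we minimise the empirical value of $b+u$, the sum of the one-sided errors plus the probability of their union.

**Lemma 6.** *Let $\mathscr V=\mathscr V_1\times\dots\times\mathscr V_K$, with each $\mathrm{vc}(\mathscr V_k)\le d$, and suppose some member has $b\le\varepsilon$. Let $\widehat G$ minimise $\hat b+\hat u$ over $\mathscr V$ on*
$$n\ge C\,Kd\left(\frac{\varepsilon\log(1/\nu)}{\nu^2}+\frac{\log(K/\nu)}{\nu^{3/2}}\right)$$
*samples. Then $u(\widehat G)\le\varepsilon+\nu$ with probability at least $0.99$.*

The proof recombines nearly optimal tuples class by class. Recombination preserves $b$ on average. If the tuples were diverse and had little overlap, it would lower $u$ enough to contradict their near-optimality. Such tuples therefore lie mostly inside one small envelope, where uniform convergence is faster.

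## 4 Conclusion

In the worst case, error-constrained SC takes order $Kd/(\varepsilon\sigma^2)$ samples, and nearly disjoint decision sets cost a further factor $\log(K/\varepsilon)$. Overlap reduces the coefficient of $\log K$ once $\sigma$ falls below $\varepsilon$. We leave open the factor $\log(1/\sigma)$ in Theorem 3. Our separations use a constructed class, and we do not know whether they hold for halfspaces or neural networks.

# Appendices

## A Proofs of the Lower Bounds

In this section a successful learner may have error up to $\varepsilon+\nu$.

### A.1 Theorem 1

Arrange $2N'$ of the points $x_i$ in $N'=\lfloor N/2\rfloor$ pairs, and give them the uniform marginal. Declare one point of each pair good and the other bad. Let $\gamma=40\sigma$. The label of $x_i$ is $y_i$, except that it switches to a fixed other label with probability $2\varepsilon$ at good points and $2\varepsilon(1+\gamma)$ at bad points. Accepting the good points shows that $\mathrm{opt}(\varepsilon)\ge1/2$.

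Suppose a successful classifier accepts good mass $v_0$ and bad mass $v_1$. Then
$$v_0+v_1\ge\tfrac12-\sigma,\qquad v_0+(1+\gamma)v_1\le\tfrac12(1+\sigma),$$
so $v_1\le3/80$. Its acceptance probability is therefore within $\frac12-v_0+v_1\le\sigma+2v_1<1/8$ of the indicator of the good set in $L_1$.

The Varshamov–Gilbert bound gives at least $\max(2,e^{N'/8})$ good sets at pairwise distance at least $1/4$. A successful learner identifies the true one among them. Any two of the corresponding laws have KL divergence at most $4\varepsilon\gamma^2$. The Bretagnolle–Huber and Fano inequalities give
$$4n\varepsilon\gamma^2\ge\log\frac1{4\delta}\ge\log2,\qquad 4n\varepsilon\gamma^2+\log2\ge\frac78\cdot\frac{N'}8 .$$
Together these prove the claim. ∎

### A.2 Theorems 2 and 3

Set $\omega=\varepsilon$ for nearly disjoint learners, and $\omega=\min(\varepsilon,\sqrt\nu)$ for gated learners. We prove that
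$$n\ge c\,Kd\log(K/\varepsilon)\,\frac{\omega}{\nu^2}. \tag{2}$$
Together with $m_{\rm gate}\ge m_{\rm any}$, this gives all the claimed lower bounds.

Put
$$L=\lceil K/(4\omega)\rceil,\qquad q=K/L,\qquad t=\lfloor(\log L)/q\rfloor .$$
Then $L\ge1000$, $2\omega\le q\le4\omega$, $t\le L^2$, and $qt\le\log L\le2qt$. An *option* is a subset of $[t]\times[L]$ with exactly one point in each of the $t$ rows.

**Lemma 7.** *There are options $T_{k,i}$, for $k\in[K]$ and $i\in[L^6]$, with these properties.*

1. *They shatter no set of $12$ points.*
2. *Given one option for each class before $k$, at least $L^3$ options of class $k$ avoid them all.*
3. *Any family of at most $2K$ distinctly indexed options satisfies $\sum|T|-|\bigcup T|\le50qKt$.*

*Proof.* Draw all options independently and uniformly.

Shattering $12$ points requires $12$ different options that each contain a prescribed $11$ of them. There are at most $L^3$ points and $L^7$ options. So property 1 fails with probability at most $L^{36}L^{84}L^{-132}=L^{-12}$.

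A random option avoids fewer than $K$ given options with probability at least $(1-q)^t\ge L^{-2}$. By Chernoff's bound and a union bound, property 2 fails with probability at most $L^{6L}e^{-L^4/8}$.

For property 3, fix a family and reveal its at most $2Kt$ entries in turn. Each repeats an earlier point with conditional probability at most $2q$. The number of repeats $Z=\sum|T|-|\bigcup T|$ thus satisfies $\mathbb Ee^Z\le e^{8qKt}$. There are at most $L^{14K}\le e^{28qKt}$ families, so the failure probability is at most $e^{-14qKt}\le L^{-7K}$.

The three failure probabilities sum to less than one. ∎

**The class.** Add $K$ *core* points $x_1,\dots,x_K$, and let $\mathscr S_0$ consist of $\varnothing$ and all sets $\{x_k\}\cup T_{k,i}$. No member contains two cores, so $\mathrm{vc}(\mathscr S_0)\le12$.

Take $\lfloor d/12\rfloor$ disjoint copies of this domain. A member of $\mathscr S$ chooses one member of $\mathscr S_0$ in each copy, so $\mathrm{vc}(\mathscr S)\le d$. There are $R=K\lfloor d/12\rfloor$ cores. The remaining $Rt/q$ points form the *background*.

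**The laws.** Go through the cores in order. For each, *plant* an option chosen uniformly among its first $L^3$ options that avoid those already planted. Let $I$ be the vector of planted indices. Set
$$\gamma=1000\nu/\omega\le1/2,\qquad w=\omega/(Rt),\qquad\kappa=1-1/K .$$

Under $\mathbb P_I$, planted points have mass $(1-\gamma)w$ and other background points have mass $w$. The planted mass is $z^*=(1-\gamma)\omega$. The total background mass is $B=\omega/q-\gamma\omega\in[\omega,1/2]$. The cores share the remaining mass equally.

Background labels are uniform on $[K]$. A core of class $k$ has label $k$, except that it takes a fixed other label with probability $\beta$, where
$$(1-B)\beta+\kappa z^*=\varepsilon .$$
Note that $0\le\beta\le2\varepsilon$. The planted tuple is disjoint and has error $\varepsilon$, so $\mathrm{opt}(\varepsilon)\ge1-B+z^*$.

Let $\mathbb P_0$ be the same law with the mass $B$ spread uniformly over the background. It does not depend on $I$, and
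$$\mathrm{KL}(\mathbb P_I\|\mathbb P_0)\le\chi^2(\mathbb P_I\|\mathbb P_0)=\omega\gamma^2\frac{1-q}{1-\gamma q}\le\omega\gamma^2. \tag{3}$$

**Success reveals the planting.** Consider one acceptance region of a gated output. For each accepted core, *select* the option that accompanies it in the first set $\mathcal S_k$ containing it. If the region is $\mathcal X$, select the first option of every core.

Let $\varphi R$ be the number of accepted cores, and $\psi R$ the number whose selected index is the planted one. Let $z$ be the accepted background mass and $o$ the overlap.

Apply property 3 in each copy to the planted and selected options together. It shows that the wrongly selected options meet planted points at most $50qRt$ times in total. The masses of the selected options therefore sum to at least $\omega[\varphi-\gamma(\psi+50q)]$.

Passing from this sum to the mass of their union loses at most $50q\omega$, again by property 3. It also loses at most $o$, because selected options in one copy come from different sets $\mathcal S_k$. Hence
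$$z\ge\omega[\varphi-\gamma(\psi+50q)]-\min(200\omega^2,o). \tag{4}$$
For the region $\mathcal X$, inequality (4) holds because $z=B\ge\omega$. By concavity of the minimum, (4) remains true when $\varphi,\psi,z,o$ are averaged over the output's regions. We now use these averages.

The output has coverage $(1-B)\varphi+z$. Whatever labels it predicts, its error is at least $(1-B)\beta\varphi+\kappa z$. Success thus implies
$$(1-B)(1-\varphi)\le\sigma+z-z^*,\qquad \kappa(z-z^*)\le\nu+\beta(1-B)(1-\varphi).$$
Combining these gives $(\kappa-\beta)(z-z^*)\le3\nu$. Therefore $z-z^*\le12\nu$ and $1-\varphi\le4\sigma$. Substituting in (4),
$$\gamma\omega(1-\psi-50q)\le16\nu+\min(200\omega^2,o)\le216\nu .$$
The last step uses $o\le\nu$ for nearly disjoint learners and $\omega^2\le\nu$ for gated learners. Since $\gamma\omega=1000\nu$ and $50q\le0.1$, we get $\psi\ge1/2$.

**Information.** Draw one region from the output and use its selections as a guess for $I$. When the learner succeeds, the guess has at least $R/3$ correct coordinates with probability at least $1/4$. Overall this happens with probability at least $3/16$.

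Given the earlier coordinates of $I$, each coordinate takes any particular value with probability at most $L^{-3}$. A fixed guess therefore has $R/3$ correct coordinates with probability at most $2^RL^{-R}\le L^{-R/2}$. Fano's inequality and (3) give
$$\frac3{16}\cdot\frac R2\log L\le n\omega\gamma^2+\log2 .$$
As $R\ge2$ and $L\ge1000$, this implies $n\omega\gamma^2\ge R\log L/32$, which proves (2). ∎

## B Proofs of the Upper Bounds

Each stage uses fresh samples and is analysed conditionally on earlier stages. To handle randomisation, append independent uniform seeds to $X$. The family $\mathscr G$ ignores them, and the learner can generate them for its samples. Randomised menus and classifiers then become ordinary sets. Losses of $O(\sigma)$ and failure probabilities of $O(\delta)$ are absorbed by rescaling.

### B.1 Standard tools and calibration

Let $\mathscr A$ be a class of events with VC dimension at most $V$, where $V\ge1$. Statements (T1)–(T4) each hold with probability $1-\delta$.

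**(T1)** Suppose all members of $\mathscr A$ lie in one event of probability at most $\beta$. With $\tau=(V+\log(1/\delta))/n$,
$$\sup_{\mathscr A}|\widehat{\mathbb P}-\mathbb P|\le C(\sqrt{\beta\tau}+\tau).$$
If $\eta\le\beta$ and $n\ge C(V\log(e\beta/\eta)+\log(1/\delta))/\eta$, then every member missed by the sample has probability at most $\eta$. These are the usual VC and net bounds [BBL05, BEHW89], applied conditionally on the enclosing event.

**(T2)** For $\rho,s\le1/2$ and $n\ge C(V\log(1/\rho)+\log(1/\delta))/(\rho s^2)$, all members satisfy $|\widehat{\mathbb P}-\mathbb P|\le s(\mathbb P+\rho)$ [LLS01].

**(T3)** If $\mathscr A$ has at most $\Pi$ traces on any $2n$ points, all members satisfy $\mathbb P-\widehat{\mathbb P}\le2\sqrt{\mathbb P\log(4\Pi/\delta)/n}$ [BBL05, Theorem 5.1].

**(T4)** For adapted variables $\xi_t\in[0,1]$ with conditional means $\mu_t$,
$$\sum\xi_t\le2\sum\mu_t+\log(2/\delta),\qquad \sum\mu_t\le2\sum\xi_t+2\log(2/\delta).$$
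Indeed, $e^{\sum(\xi_t-2\mu_t)}$ and $e^{\sum(\mu_t/2-\xi_t)}$ are supermartingales.

We also use the following consequence of Sauer's lemma.

**(T5)** Suppose $|M(x)|\le\ell$ for all $x$, where $\ell\ge1$. Consider a class of events, indexed by $G\in\mathscr G$, that a fixed rule determines from $(x,y,G(x)\cap M(x))$. It has at most $(e\ell n/D)^D$ traces on $n\ge D$ points, and hence VC dimension $O(D\log(2\ell))$.

**Lemma 8.** *Suppose $a(g)\ge a^*-s$ and $b(g)\le(1+s)\varepsilon$, with $s<1/2$. From $C\log(1/\delta)/(\varepsilon s^2)$ samples, one can obtain, with probability $1-\delta$, error at most $\varepsilon$ and coverage at least $a^*+b(G^*)-4s$. This preserves gatedness and does not increase overlap.*

*Proof.* First make $g$ reject everything with probability $s$. Then $b(g)\le\varepsilon$ and $a(g)\ge a^*-2s$.

Let $g_p$ replace rejections by label $1$ whenever a fresh seed is at most $p$. Its error is continuous and nondecreasing in $p$, and $a(g_p)\ge a(g)$. Output $g_{\hat p}$, where
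$$\hat p=\sup\{p\in[0,1]:\hat b(g_p)\le(1-s)\varepsilon\},\qquad\sup\varnothing=0 .$$

Apply Chernoff's bound at the largest $p$ with error at most $\varepsilon$. Apply it also at the largest $p$ with error at most $(1-2s)\varepsilon$, if one exists. By monotonicity, $b(g_{\hat p})\le\varepsilon$, and either $\hat p=1$ or $b(g_{\hat p})\ge(1-2s)\varepsilon$. The coverage is $1$ in the first case and at least $a^*-2s+(1-2s)\varepsilon$ in the second. The only acceptance regions added are $\varnothing$ and $\mathcal X$. ∎

### B.2 Proof of Lemma 4

Keep a weight $w_f$ for each $f\in\mathscr F$ and one extra weight $w_0$, all initially $1$. Put $\alpha=1/(2(1+\theta))$. At a point $x$, define
$$v_k=\sum_{f:f(x)=\{k\}}w_f,\qquad m_k=\frac{v_k}{v_k+\tau},$$
where $\tau$ is the least number at least $w_0$ for which $\sum_km_k\le1+1/\theta$.

Process the $n$ samples in order. On a sample $(x,y)$, set $r_y=1$ and $r_k=-\theta$ for $k\ne y$, and let $\bar r=\sum_km_kr_k$. Update
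$$w_f\leftarrow w_f\big(1+\alpha(1-m_k)r_k\big)\ \text{ if }f(x)=\{k\},\qquad w_0\leftarrow w_0(1-\alpha\bar r).$$

All factors are at least $1/2$. Since $v_k(1-m_k)=\tau m_k$, the total weight changes by $\alpha(\tau-w_0)\bar r$. If $\tau>w_0$, then $\sum_k m_k=1+1/\theta$, and so $\bar r=(1+\theta)(m_y-1)\le0$. The total weight thus never increases, and each weight stays at most $|\mathscr F|+1$.

For a fixed $f$, define in round $t$
$$A_t=(1-m_y)\mathbf 1\{y\in f(x)\},\qquad B_t=\sum_{k\in f(x)\setminus\{y\}}(1-m_k),\qquad B'_t=\sum_{k\ne y}m_k .$$
We use $\log(1+z)\ge z/2$ and $\log(1-z)\ge-2z$ on $[0,1/2]$, together with $1-\alpha\bar r\ge(1-\alpha)(1+\alpha\theta B_t')$. Taking logarithms of $w_f$ and $w_0$ gives
$$\sum A_t\le4\theta\sum B_t+\frac2\alpha\log(|\mathscr F|+1),\qquad \theta\sum B_t'\le4n+\frac2\alpha\log(|\mathscr F|+1). \tag{5}$$

Let $\bar m_k(x)$ be the average of the functions $m_k(x)$ over the rounds, and let $s_k=\sum_{i\le k}\bar m_i(x)$. With a fresh seed $U$, put $k$ in $M(x)$ when $(s_{k-1},s_k]$ meets $U+\mathbb Z$. This has probability $\bar m_k(x)$. Moreover $|M(x)|\le2+1/\theta$ and $M\subseteq\bigcup\mathscr F$.

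The conditional means of $A_t,B_t,B_t'$ average to $a(f\setminus M)$, $b(f\setminus M)$ and $b(M)$ respectively. Apply (T4) to $A_t$, $B_t$ and $\theta B'_t/(1+\theta)$, with a union bound over $f$. Then (5) yields
$$a(f\setminus M)\le16\theta\, b(f\setminus M)+\eta,\qquad\theta\, b(M)\le8+\eta .\qquad∎$$

### B.3 Proof of Lemma 5

**The largest menu.** Let $m=\lceil C\Lambda\sigma^{-1}\log(1/\sigma)\rceil$. Partition $\mathscr G$ into cells according to traces on $m$ labelled samples, and let $\mathscr V^*$ be the cell of $G^*$. By (T1), every $G\in\mathscr V^*$ has $a(G^*\setminus G)\le\sigma$.

Draw further samples $Z_i=(X_i,Y_i)$ for $i\le2m$. By (T2), for every $G\in\mathscr V^*$, at most $4\sigma m$ of them lie in $G^*\setminus G$.

For each cell $\mathscr V$, fix a selection rule. Given a finite set of feature points, it returns a $G\in\mathscr V$ with $|G(\cdot)|\le1$ on that set, if one exists. For $m\le t<2m$, let $f_{\mathscr V,t}(x)=G(x)$, where $G$ is selected for $\{X_1,\dots,X_t,x\}$. Reject if there is no such $G$. For $\mathscr V^*$ a selection exists almost surely, because $G^*$ qualifies.

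These classifiers form a family $\mathscr F$ with $\log|\mathscr F|=O(\Lambda\log(1/\sigma))$. We show that one of them captures the hits of $G^*$.

Let $\xi_t=\mathbf 1\{Z_{t+1}\in G^*\setminus f_{\mathscr V^*,t}\}$. Condition on the multiset $\{Z_1,\dots,Z_{t+1}\}$ and on the later samples. The selected $G$ is then fixed and $Z_{t+1}$ is uniform in the multiset, so $\xi_t$ has conditional mean at most $4\sigma$. Applying (T4) in reverse time gives $\sum\xi_t=O(\sigma m)$.

In forward time, the conditional mean of $\xi_t$ is $a(G^*\setminus f_{\mathscr V^*,t})$. A second use of (T4) shows that some $f\in\mathscr F$ has $a(G^*\setminus f)=O(\sigma)$.

Apply Lemma 4 to $\mathscr F$, with $\theta=\theta_J$ and $\eta=\sigma$, to get $M_J$. As $b(f)\le1$,
$$a(G^*\setminus M_J)\le a(G^*\setminus f)+a(f\setminus M_J)=O(\sigma).$$
This stage uses $O(\Lambda/\sigma^2)$ samples.

**One refinement.** Let $M$ be a $(\theta/2)$-menu and let $\eta\le\min(\theta,1)$, so that $|M(x)|\le4/\eta$. We construct a $\theta$-menu $M'\subseteq M$ such that, with $g=G^*\cap M$,
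$$a(g\setminus M')\le16\theta\,b(g\setminus M')+19\eta. \tag{6}$$

The event $E=\{M(X)\not\subseteq\{Y\}\}$ has probability at most $\min(1,18/\theta)\le19/(1+\theta)$. Set $n_1=\lceil C\Lambda\eta^{-1}\log^2(e/\eta)\rceil$ and draw $\lceil(1+\theta)n_1\rceil$ samples.

Let $Q$ contain the first $n_1$ labelled samples. Add all pairs $(X_i,k)$ with $k\in M(X_i)\setminus\{Y_i\}$ from the whole sample. With probability $1-\delta$, only $O(n_1)$ samples fall in $E$, so $|Q|=O(n_1/\eta)$.

Choose one $G$ for each trace on $Q$. Define $f_G(x)=G(x)\cap M(x)$ when this is a singleton, and reject otherwise. By Sauer's lemma, the resulting family has logarithmic size $O(\Lambda\log(e/\eta))$, regardless of $\theta$ and $K$. Obtain $M'$ by applying Lemma 4 to it.

Let $G$ represent the trace of $G^*$, and consider
$$E_1=\{(X,Y)\in G\triangle G^*\},\qquad E_2=\{(G\triangle G^*)(X)\cap M(X)\not\subseteq\{Y\}\}\subseteq E .$$
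By (T1) and (T5), $\mathbb P(E_1)\le\eta$ and $\mathbb P(E_2)\le\eta/(1+\theta)$.

Outside $E_1\cup E_2$, we have $f_G(X)=g(X)$ almost surely. Outside $E_2$, any wrong label predicted by $f_G$ also belongs to $g(X)$. Hence
$$a(g\setminus M')\le a(f_G\setminus M')+2\eta,\qquad b(f_G\setminus M')\le b(g\setminus M')+\frac\eta{1+\theta}.$$
Lemma 4 now gives (6). The refinement uses $O((1+\theta)\Lambda\eta^{-3/2})$ samples.

**The chain.** For $j=J-1,\dots,0$, refine $M_{j+1}$ to $M_j$, with $\eta_j=\sigma/(j+1)^2$ and confidence parameter $\delta/(j+1)^2$. The total number of samples is at most
$$C\Lambda\sigma^{-3/2}\sum_{j<J}(1+2^{-j}/\varepsilon)(j+1)^4\le C\Lambda\sigma^{-3/2}(J^5+1/\varepsilon)=O\left(\frac\Lambda{\varepsilon\sigma^2}\right),$$
because $J^5=O((\varepsilon\sigma)^{-1/2})$.

By (6), $a_{i+1}-a_i\le16\theta_i(b_{i+1}-b_i)+19\eta_i$. Sum this over $j\le i<J$, using $\theta_i\le\theta_j$, $b_{i+1}\ge b_i$ and $b_J\le\varepsilon$. ∎

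### B.4 Upper bound in Theorem 1

Take the menus of Lemma 5 and $n=\lceil C\Lambda/(\varepsilon\sigma^2)\rceil$ new samples. Call $G$ *admissible* if $|G(X_i)\cap M_J(X_i)|\le1$ at every sample point. The tuple $G^*$ is admissible. By (T1) and (T5), every admissible $G$ has $\mathbb P(|G(X)\cap M_J(X)|\ge2)\le\sigma$.

Let $f_{G,j}$ predict $G(x)\cap M_j(x)$ when this is a singleton, and reject otherwise. For admissible $G$,
$$a(f_{G,j})\ge a(G\cap M_j)-\sigma,\qquad b(f_{G,j})\le u(G\cap M_j).$$
We claim that, simultaneously for all $G$ and $j$,
$$|\hat a-a|(G\cap M_j)\le\sigma,\qquad|\hat u-u|(G\cap M_j)\le\sigma/\theta_j. \tag{7}$$

The menus form a chain, so the sets $G\cap M_j$ have at most $(n+1)(en/D)^D$ traces on $n\ge D$ points. Their VC dimension is thus $O(D)$, and (T1) gives the first bound.

For the second, fix $j$. The relevant events lie inside one of probability at most $9/\theta_j$. By (T5), their VC dimension is at most some $V_j=O(D\log(4+2/\theta_j))$. Since
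$$\theta_j\big(V_j+\log((j+1)^2/\delta)\big)=O(\Lambda/\varepsilon),$$
(T1) and a union bound over $j$ give (7).

Now choose weights $w_{G,j}\ge0$ on admissible pairs, with total at most $1$, to solve
$$\max\sum w_{G,j}\,\hat a(G\cap M_j)\quad\text{s.t.}\quad\sum w_{G,j}\big(\hat u(G\cap M_j)+\sigma/\theta_j\big)\le\varepsilon .$$
There are only finitely many distinct columns. Let $g$ use $f_{G,j}$ with probability $w_{G,j}$, and reject with the remaining probability. By (7), $b(g)\le\varepsilon$, and $a(g)$ is at least the value of the program minus $2\sigma$.

By duality, that value equals
$$\min_{\lambda\ge0}\Big\{\lambda\varepsilon+\max_{G,j}\big[\hat a(G\cap M_j)-\lambda\hat u(G\cap M_j)-\lambda\sigma/\theta_j\big]_+\Big\}.$$
For $\lambda\ge1/\varepsilon$, the expression in braces is at least $1$. Otherwise, take the first $j$ with $16\theta_j\le\lambda$, or $j=J$ if there is none. In both cases $\lambda\le32\theta_j$. Using $G^*$, (7) and Lemma 5, the expression is at least
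$$a_j+\lambda(\varepsilon-b_j)-65\sigma\ge a^*-O(\sigma).$$
Thus (1) holds, and Lemma 8 completes the proof. ∎

### B.5 Upper bound in Theorem 2

From here on, write $D=Kd$ and take $\delta$ to be a small constant. Draw $n=\lceil CD\log(K/\varepsilon)/(\varepsilon\sigma^2)\rceil$ samples. With probability at least $0.9$, the following hold for all $G\in\mathscr S^K$.

1. $|\hat a-a|\le\sigma$, by (T1).
2. $|\hat b-b|\le\sigma(b+\varepsilon)$. To see this, apply (T2) to each class with $\rho=\varepsilon/K$ and confidence parameter $\delta/K$, and sum.
3. If $G$ is disjoint on the sample, then $\mathbb P(|G(X)|\ge2)\le\nu$. This follows from (T3) with $\Pi=(2en/d)^D$.
4. If $u(G)\le2\varepsilon$, then $|\hat u-u|\le\nu$.

For item 4, we use [GG01, Proposition 2.1]. If events of probability at most $\beta$ have uniform $L_2$ covering numbers at most $(A/\eta)^V$, then
$$\mathbb E\sup|\widehat{\mathbb P}-\mathbb P|\le C(\sqrt{\beta\tau}+\tau),\qquad\tau=V\log(A/\beta)/n .$$
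Covering each of the $K$ one-sided error classes at radius $\eta/K$ shows that their unions qualify with $A=CK$ and $V=CD$. Markov's inequality then gives item 4.

Maximise $\hat a$ over tuples that are disjoint on the sample and have $\hat b\le(1+2\sigma)\varepsilon$. The tuple $G^*$ qualifies. By items 1–3, the maximiser $G$ satisfies (1) under any rule for breaking ties.

Disjointness on the sample gives $\hat b(G)=\hat u(G)$. By items 2–4, the overlap of $G$ is
$$\mathbb E(|G(X)|-1)_+\le b(G)-u(G)+\mathbb P(|G(X)|\ge2)\le5\nu .$$
Apply Lemma 8 and rescale $\sigma$. ∎

### B.6 Proof of Lemma 6

For $G\in\mathscr V$, let $E_k=\{X\in\mathcal S_k,Y\ne k\}$ and $W=\sum_k\mathbf 1_{E_k}$. Put
$$o=b-u=\mathbb E(W-1)_+,\qquad\Phi=b+u,\qquad\Phi_0=\inf_{\mathscr V}\Phi\le2\varepsilon .$$
Call $G$ *bad* if $u(G)>\varepsilon+\nu$. Since $\Phi=2u+o$, every bad tuple satisfies
$$\Phi(G)-\Phi_0>o(G)+2\nu. \tag{8}$$

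Fix a tuple with $\Phi\le\Phi_0+\nu/4$. Its loss $W+\mathbf 1\{W\ge1\}$ has variance at most $3(K+1)\varepsilon$. By Chebyshev's inequality, it has $\widehat\Phi\le\Phi_0+\nu/2$ with probability $0.999$. It remains to show that every bad tuple has a larger empirical value.

For $r\in\{1,\frac12,\frac14,\dots\}$ with $r>2\nu$, let $\mathscr B_r$ be the set of bad tuples with $r/2<\Phi-\Phi_0\le r$. By (8), its members satisfy
$$o\le r,\qquad 2b=\Phi+o\le\Phi_0+2r,\qquad u\le\varepsilon+r .$$

**Recombination.** Let $T=\lceil r^{-1/2}\rceil$, and take any $G^1,\dots,G^T\in\mathscr B_r$, allowing repetitions. Set $H_k=\bigcup_tE_k^t$ and $h=\sum_k\mathbf 1_{H_k}$. We claim that
$$\mathbb Eh\le9. \tag{9}$$

Form $G'$ by taking its $k$th set from a uniformly random $G^t$, independently for each $k$. Since $\mathscr V$ is a product, $G'\in\mathscr V$, and so $2b(G')-o(G')\ge\Phi_0$. Since $b$ is additive over classes, $2b(G')$ has mean at most $\Phi_0+2r$. Hence $o(G')$ has mean at most $2r$.

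On the other hand, fix a point with $h\ge1$. For the $h$ classes whose envelope $H_k$ contains it, let $I_1,\dots,I_h$ indicate that the corresponding error event of $G'$ contains it. These indicators are independent, with means at least $1/T$. Also
$$(W'-1)_+\ge I_1(I_2+\dots+I_h).$$
So $o(G')$ has mean at least $(\mathbb Eh-1)/T^2$. It follows that $\mathbb Eh\le1+2rT^2\le9$.

**A common envelope.** Start with empty sets $H_k$. Repeatedly add the error events of a member of $\mathscr B_r$, as long as one increases $\mathbb Eh$ by more than $9/T$. By (9), this stops before $T$ additions. At that point $\mathbb Eh\le9$, and every member has $\sum_k\mathbb P(E_k\setminus H_k)\le9\sqrt r$.

Next remove the event $\{h>9/\sqrt r\}$, which has probability at most $\sqrt r$, from every $H_k$. Since $W\le1+(W-1)_+$, this adds at most $\sqrt r+r$ to the preceding sum. We have obtained sets $H_k$, independent of the sample, such that
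$$h\le\frac9{\sqrt r}\ \text{ everywhere},\qquad\sum_k\mathbb P(E_k\setminus H_k)\le11\sqrt r\ \text{ for all }G\in\mathscr B_r. \tag{10}$$

**Deviations.** Let $W_{\rm in}=\sum_k\mathbf 1_{E_k\cap H_k}$. Then
$$\Phi=2\,\mathbb P(W_{\rm in}\ge1)+\sum_{2\le i\le9/\sqrt r}\mathbb P(W_{\rm in}\ge i)+\mathbb P(W_{\rm in}=0,W\ge1)+\sum_k\mathbb P(E_k\setminus H_k).$$
Define
$$\tau_1=\frac Dn\log\frac{en}{D\nu},\qquad\tau_2=\frac Dn\log\frac{enK}{D\nu}.$$
The assumption on $n$ gives $\tau_1\le c\nu^2/\varepsilon$ and $\tau_2\le c\nu^{3/2}$, with $c$ as small as we wish.

Apply (T3) to the four terms. Give each term failure probability $0.001$, divided equally among its values of $r$ and its summands. Uniformly over $\mathscr B_r$, each term exceeds its empirical version by at most the following amount.

- **First term.** By (10) and Sauer's lemma, there are at most $(18en/(D\sqrt r))^D$ traces on $2n$ points. The deviation is at most $C\sqrt{(\varepsilon+r)\tau_1}$.
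- **Second term.** The same trace bound holds. There are at most $9/\sqrt r$ summands, with total probability at most $o\le r$. Cauchy–Schwarz gives $C(\sqrt r\,\tau_2)^{1/2}$.
- **Third term.** There are at most $(2en/d)^D$ traces, and the probability is at most $11\sqrt r$. This gives $C(\sqrt r\,\tau_2)^{1/2}$.
- **Fourth term.** Each class has at most $(2en/d)^d$ traces. The deviation is at most $C\sum_k\sqrt{\mathbb P(E_k\setminus H_k)\tau_2/K}\le C(\sqrt r\,\tau_2)^{1/2}$.

Since $r>2\nu$, these add up to at most $r/4$. Every $G\in\mathscr B_r$ therefore has $\widehat\Phi(G)>\Phi_0+r/4>\Phi_0+\nu/2$.

Finally, suppose $\Phi-\Phi_0>1$, so that $b>1/2$. The argument for the fourth term, with empty envelopes, gives
$$\widehat\Phi\ge\hat b\ge b-C\sqrt{b\tau_2}\ge1/4>\Phi_0+\nu/2 .$$
So no bad tuple minimises $\widehat\Phi$. ∎

### B.7 Upper bound in Theorem 3

For $\sigma\ge\varepsilon$, use $m_{\rm gate}\le m_{\rm disj}$. Now let $\sigma\le\varepsilon$.

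Obtain $M=M_J$ from Lemma 5. It has lists of size $O(1/\sigma)$, and $a(G^*\setminus M)=O(\sigma)$. For a tuple $G$, let $g_G$ accept exactly on $\bigcup_k\mathcal S_k$. It predicts the least label of $G(x)\cap M(x)$ if there is one, and the least label of $G(x)$ otherwise. This classifier is gated, and $b(g_G)\le u(G)$.

Draw $\lceil CD\sigma^{-1}\log^2(1/\sigma)\rceil$ samples. Partition $\mathscr S^K$ into cells according to traces on the pairs $(X_i,k)$ with $k\in M(X_i)$. There are $\exp(O(D\log(1/\sigma)))$ cells. Each cell is a product, since the pairs with label $k$ constrain only $\mathcal S_k$.

By (T1) and (T5), every $G$ in the cell of $G^*$ satisfies
$$\mathbb P\big(G(X)\cap M(X)\ne G^*(X)\cap M(X)\big)\le\sigma,$$
and therefore $a(g_G)\ge a^*-O(\sigma)$.

On one new sample of the size required by Lemma 6, minimise $\hat b+\hat u$ within each cell. This gives one candidate per cell. By Lemma 6, applied only to the cell of $G^*$, that cell's candidate has error at most $(1+\sigma)\varepsilon$.

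Finally, draw $\lceil CD\log(1/\sigma)/(\varepsilon\sigma^2)\rceil$ validation samples. Chernoff's bound and a union bound give $|\hat a-a|\le\sigma$ and $|\hat b-b|\le\sigma(b+\varepsilon)$ for all candidate classifiers. Among those with $\hat b\le(1+4\sigma)\varepsilon$, choose the one with largest $\hat a$. It satisfies (1), so Lemma 8 applies.

For $\sigma\le\varepsilon$, we have $\log(1/\nu)\le2\log(1/\sigma)$ and $\nu^{-3/2}\le1/(\varepsilon\sigma^2)$. The total sample size is therefore
$$O\left(Kd\left(\frac{\log(1/\sigma)}{\varepsilon\sigma^2}+\frac{\log K}{(\varepsilon\sigma)^{3/2}}\right)\right).\qquad∎$$
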